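# A short proof of the error bounds for a hierarchical model of visual cortex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the error analysis of Caponnetto, Poggio and Smale for hierarchical similarity learning from image sequences. Each of its two bounds is obtained by integrating one line of scalar inequalities, with the original threshold and constants. The original argument uses nonnegativity of the kernels. This is automatic above the lowest layer, and we show that without it both bounds are false on that layer. We also correct the accompanying spectral description of the optimal operator.

## 1 Introduction

Hierarchical models of the ventral stream [7] build a representation of an image from representations of its parts, and a related construction has been studied through recursively defined kernels [8]. A second line of work learns invariances by favouring features which change slowly in time [4] [9] [6]. Caponnetto, Poggio and Smale [2] combined the hierarchical and temporal approaches, using the probabilistic setting of Maurer [6].

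The main result of [2] has two parts. Proposition 4.1 there bounds the error of a distance-threshold classifier on one layer, and Proposition 4.2 controls the growth of this bound from one layer to the next. The only earlier proof known to us is the one in [2].

In this paper we simplify that proof. For the first part, [2] estimates the two kinds of error separately, by sums over classes and over pairs of classes, and feeds the first estimate into the second. We add the same-class indicator to the error indicator before integrating, so that a single pointwise inequality covers both kinds of error. For the second part, [2] uses three chains of estimates on feature vectors and an auxiliary norm inequality proved by induction. We place the kernel between two affine functions of one scalar, integrate each side once, and use the triangle inequality.

The ingredients are not new. The affine bounds on indicators, the tangent and chord of the exponential, and the comparison of independent with consecutive images all occur in [2]. The expectation of our pointwise identity is implicit in Equation (16) of [2], and is familiar in learning from positive and unlabelled data [3]. The saving comes from combining the estimates before taking expectations. No result of [2] is assumed.

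Sections 2 and 3 fix the setting, and Section 4 states the error bounds. Section 5 treats the choice of the operators, and Section 6 shows that our amendments to the statements of [2] are needed. The error bounds do not depend on these last two sections. Propositions 4.1, 4.2 and 5.1 are numbered as in [2]. The Appendix contains the proofs.

## 2 The hierarchy of patches and the kernels

Images are functions on a retina $R\subset\mathbb R^2$ with values in $\{-1,1\}$.

**Hypothesis 2.1** *The set of images $\mathrm{Im}(R)$ is compact in $L^2(R)$.*

Patches are disks in $R$, arranged in finite layers $V(0),V(1),\dots,V(L)$ of increasing radius. A patch $w\in V(j+1)$ has a nonempty set of children $\mathrm{Ch}(w)=\{v\in V(j):v\subset w\}$.

Each patch $v$ carries a continuous map $\phi_v$ from $\mathrm{Im}(R)$ to the unit sphere of a Hilbert space $\mathcal H_v$. We write

$$K_v(f,f')=\langle\phi_v(f),\phi_v(f')\rangle,\qquad d_v(f,f')=\phi_v(f)-\phi_v(f'),$$

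so that $\|d_v\|^2=2-2K_v$.

For $v\in V(0)$, the map $\phi_v$ is restriction to $v$, and $K_v(f,f')$ is the mean of $ff'$ over $v$. For $w\in V(j+1)$, let $d_{\widehat w}=(d_v)_{v\in\mathrm{Ch}(w)}$. It takes values in $\mathcal H_{\widehat w}=\bigoplus_{v\in\mathrm{Ch}(w)}\mathcal H_v$, whose inner product is the average of those of the summands. Thus

$$\|d_{\widehat w}\|^2=\operatorname*{Av}_{v\in\mathrm{Ch}(w)}\|d_v\|^2. \tag{1}$$

Given $\lambda_{j+1}>0$ and a bounded symmetric positive semi-definite operator $\Pi_w$ on $\mathcal H_{\widehat w}$, set

$$K_w=\exp\left(-\lambda_{j+1}\|\Pi_w d_{\widehat w}\|^2\right). \tag{2}$$

This Gaussian kernel is continuous and positive definite, and $\phi_w$ is the canonical map into its reproducing kernel Hilbert space [1].

## 3 Image sequences and categories

The stimulus is a stationary process $\{F_\tau\}_{\tau\in\mathbb Z}$ in $\mathrm{Im}(R)$, and $F_0'$ denotes an independent copy of $F_0$. Each patch $v$ has a countable Borel partition $\{C_v(k)\}_k$ of $\mathrm{Im}(R)$ into classes. The following are Hypotheses 4.1 and 4.2 of [2], where the second is attributed to [6].

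**Hypothesis 3.1** *For patches $v$ in a common layer, the processes $\{\phi_v(F_\tau)\}_{\tau\ge0}$ have the same law, up to isometric isomorphisms of the spaces $\mathcal H_v$.*

**Hypothesis 3.2** *Each layer $j$ has a positive integer $\tau_j$ such that, for all $v\in V(j)$, all $k$ and all Borel sets $A,B\subseteq C_v(k)$,*

$$\mathbb P[F_0\in A,\ F_{\tau_j}\in B]\ \ge\ \mathbb P[F_0\in A]\,\mathbb P[F_0\in B].$$

The classifier with threshold $\sigma$ declares that $f$ and $f'$ belong to the same class exactly when $\|d_v(f,f')\|^2<\sigma$. Let $\mathrm{Err}_v(\sigma)$ be the probability that it is wrong on the pair $(F_0,F_0')$.

## 4 Error analysis

For $v\in V(j)$ define the nonnegative numbers $\epsilon_v$, $U_v$, $S_v$ by

$$\epsilon_v=\sum_k\mathbb P[F_0\in C_v(k)]^2,\qquad U_v^2=\mathbb E\,K_v(F_0,F_0'),\qquad S_v^2=\mathbb E\|d_v(F_0,F_{\tau_j})\|^2 .$$

Here $U_v=\|\mathbb E\,\phi_v(F_0)\|$ measures the similarity of unrelated images, and $S_v$ measures the speed of the representation. The threshold and the error bound of [2] are

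$$\sigma^*=\frac{2}{1+U_v/S_v},\qquad \check{\mathrm{Err}}_v=(U_v+S_v)^2-\epsilon_v .$$

As in [2], a quotient is used only when its denominator is nonzero.

Note that $K_v\ge0$ implies $U_v>0$, and hence $0<\sigma^*<2$. Indeed, by compactness some set of images of positive probability has $K_v>1/2$ on all its pairs.

**Proposition 4.1** *Let $v\in V(j)$. If $j=0$, assume $K_v\ge0$. Then for every $\sigma\in(0,2)$,*

$$\mathrm{Err}_v(\sigma)+\epsilon_v\le\frac{2U_v^2}{2-\sigma}+\frac{2S_v^2}{\sigma}. \tag{3}$$

*In particular $\mathrm{Err}_v(\sigma^*)\le\check{\mathrm{Err}}_v$.*

To compare consecutive layers, define for $w\in V(j+1)$

$$a_w=\frac{\mathbb E\|\Pi_wd_{\widehat w}(F_0,F_0')\|^2}{\mathbb E\|d_{\widehat w}(F_0,F_0')\|^2},\qquad b_w=\frac{\mathbb E\|\Pi_wd_{\widehat w}(F_0,F_{\tau_{j+1}})\|^2}{\mathbb E\|d_{\widehat w}(F_0,F_{\tau_{j+1}})\|^2},$$

and $\delta_w=1-a_w+e^{-2\lambda_{j+1}}$.

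**Proposition 4.2** *Let $w\in V(j+1)$. If $j=0$, assume that the kernels of the children of $w$ are nonnegative. Suppose that $n=\tau_{j+1}/\tau_j$ is an integer and*

$$\|\Pi_w\|\le1,\qquad 2\lambda_{j+1}b_wn^2\le1. \tag{4}$$

*Then for every $v\in\mathrm{Ch}(w)$,*

$$U_w^2\le U_v^2+\delta_w,\qquad S_w\le S_v, \tag{5}$$

*and consequently*

$$\sqrt{\check{\mathrm{Err}}_w+\epsilon_w}\ \le\ \sqrt{\check{\mathrm{Err}}_v+\epsilon_v}+\sqrt{1-a_w+e^{-2\lambda_{j+1}}}. \tag{6}$$

For $j\ge1$ the kernels are positive by (2), and we recover the statements of [2] with no further assumption. For $j=0$, nonnegativity is not listed in those statements, but both proofs in [2] use it. Proposition 6.1 shows that both statements fail without it.

Nonnegativity can always be arranged by a change of normalization. On $V(0)$, replace $\phi_v$ by $(1,\phi_v)/\sqrt2$, whose kernel is $(1+K_v)/2\ge0$. Extend the operators of the next layer by zero on the new coordinates, and double $\lambda_1$. All higher kernels are unchanged, and the two Propositions apply to the renormalized quantities.

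If the threshold is left free, the same pointwise identity gives a bound without square roots.

**Proposition 4.3** *Let $v_0,\dots,v_r$ be patches with $r\ge1$ and $v_{i-1}\in\mathrm{Ch}(v_i)$, satisfying the assumptions of Proposition 4.2 at every step. Then for some $\sigma\in(0,2)$,*

$$\mathrm{Err}_{v_r}(\sigma)+\epsilon_{v_r}\le U_{v_0}^2+S_{v_0}^2+\sum_{i=1}^r\delta_{v_i}.$$

For comparison, iterating (6) gives the bound $\big(U_{v_0}+S_{v_0}+\sum_i\sqrt{\delta_{v_i}}\big)^2$ at the threshold $\sigma^*$.

## 5 The choice of the operators

Fix $w\in V(j+1)$. The next Definition is taken from [2].

**Definition 5.1** *A pair $(\Pi_w,\lambda_{j+1})$ is optimal if it minimizes $\delta_w$ subject to (4).*

Put $c=(\tau_j/\tau_{j+1})^2$ and $\varphi(x)=e^{-c/x}$. With $\mathrm Q[h]u=h\langle h,u\rangle$, define the positive semi-definite operators of trace one

$$A_w=\frac{\mathbb E\,\mathrm Q[d_{\widehat w}(F_0,F_0')]}{\mathbb E\|d_{\widehat w}(F_0,F_0')\|^2},\qquad B_w=\frac{\mathbb E\,\mathrm Q[d_{\widehat w}(F_0,F_{\tau_{j+1}})]}{\mathbb E\|d_{\widehat w}(F_0,F_{\tau_{j+1}})\|^2}.$$

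Then $a_w=\mathrm{Tr}[\Pi_w^2A_w]$ and $b_w=\mathrm{Tr}[\Pi_w^2B_w]$.

**Proposition 5.1** *Let $(\Pi,\lambda)$ be optimal and let $b=\mathrm{Tr}[\Pi^2B_w]$. Then $b>0$ and $\lambda=c/(2b)$. Let $P$ and $Z$ be the orthogonal projections onto the positive spectral subspace and the kernel of*

$$\Lambda=A_w-\varphi'(b)B_w.$$

*Then $(P+\sqrt t\,Z,\lambda)$ is optimal for some $t\in[0,1]$. One can take $t=0$ if $\mathrm{Tr}[ZB_w]=0$ or if $b>c/2$.*

Proposition 5.1 of [2] asserts that one can take $t=0$ when $b\le c/2$. The last step of its proof deduces $r=0$ from $\varphi(b)\le\varphi(b-r)+r\varphi'(b)$. However, $\varphi$ is convex in that range, so this inequality holds for all $0\le r<b$.

Our proof keeps the first-order argument of [2] and replaces the last step. The weight $t$ plays the role of randomization in the operator form of the Neyman–Pearson lemma [5].

## 6 A counterexample

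One example accounts for all three amendments.

**Proposition 6.1** *There is a model with four images, $V(0)=\{v\}$ and $V(1)=\{w\}$, which satisfies Hypotheses 2.1, 3.1 and 3.2 with $\tau_0=1$ and $\tau_1=2$, and in which:*

1. *$\check{\mathrm{Err}}_v<0$;*
2. *an optimal pair exists and violates (6);*
3. *this pair has $b<c/2$, but the projection $P$ belongs to no optimal pair.*

## A Proofs

PROOF OF PROPOSITION 4.1: Let $D=\|d_v(F_0,F_0')\|^2$, which lies in $[0,2]$ since $K_v\ge0$. Let $\chi$ indicate that $F_0$ and $F_0'$ share a class, and let $\ell$ indicate that the classifier errs. Then $\ell=1-\chi$ if $D<\sigma$, and $\ell=\chi$ otherwise. Hence

$$\ell+\chi=\mathbf 1\{D<\sigma\}+2\chi\,\mathbf 1\{D\ge\sigma\}\ \le\ \frac{2-D}{2-\sigma}+\frac{2\chi D}{\sigma}. \tag{7}$$

Hypothesis 3.2, applied to $A\cap C_v(k)$ and $B\cap C_v(k)$ and summed over $k$, gives $\mathbb E[\chi\,p(F_0,F_0')]\le\mathbb E\,p(F_0,F_{\tau_j})$ when $p$ is the indicator of a Borel rectangle $A\times B$. By compactness, the continuous function $\|d_v\|^2$ is a uniform limit of nonnegative combinations of such indicators. Therefore $\mathbb E[\chi D]\le S_v^2$.

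Since $\mathbb E\chi=\epsilon_v$ and $\mathbb E[2-D]=2U_v^2$, taking expectations in (7) gives (3). At $\sigma^*$ the right side of (3) is $U_v(U_v+S_v)+S_v(U_v+S_v)=(U_v+S_v)^2$. ∎

PROOF OF PROPOSITION 4.2: Write $\lambda=\lambda_{j+1}$ and $z=\|\Pi_wd_{\widehat w}\|^2$. By (1) and (4), $0\le z\le\|d_{\widehat w}\|^2\le2$, so $a_w\le1$. We have

$$1-\lambda z\ \le\ K_w=e^{-\lambda z}\ \le\ 1-\frac z2+e^{-2\lambda}. \tag{8}$$

The lower bound is the tangent at $0$. The upper bound holds at $z=0$ and $z=2$, and so between them by convexity.

At $(F_0,F_0')$, Equation (1) and Hypothesis 3.1 give $\mathbb Ez=2a_w(1-U_v^2)$. The upper bound in (8) therefore yields

$$U_w^2\le\delta_w+a_wU_v^2\le\delta_w+U_v^2.$$

The vector $d_{\widehat w}(F_0,F_{n\tau_j})$ is a sum of $n$ increments of lag $\tau_j$. Each has $L^2$ norm $S_v$, by stationarity, (1) and Hypothesis 3.1. The lower bound in (8), the triangle inequality in $L^2$, and (4) yield

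$$S_w^2\le2\lambda\,\mathbb E\,z(F_0,F_{n\tau_j})\le2\lambda b_w(nS_v)^2\le S_v^2.$$

This proves (5). Hence $U_w+S_w\le U_v+S_v+\sqrt{\delta_w}$, which is (6). ∎

PROOF OF PROPOSITION 4.3: Take $v=v_r$. The average of the identity in (7) over $\sigma\in(0,2)$ is $1-D/2+\chi D$, whose expectation is at most $U_v^2+S_v^2$. So some $\sigma$ satisfies $\mathrm{Err}_v(\sigma)+\epsilon_v\le U_v^2+S_v^2$. Now apply (5) at each step of the chain. ∎

PROOF OF PROPOSITION 5.1: We omit the index $w$. Since $\delta$ is strictly decreasing in $\lambda$, the second constraint in (4) is an equality. Thus $b>0$ and $\lambda=c/(2b)$. Moreover $X=\Pi^2$ minimizes

$$J(Y)=1-\mathrm{Tr}[YA]+\varphi(\mathrm{Tr}[YB])$$

over operators $0\le Y\le I$ with $\mathrm{Tr}[YB]>0$.

The operator $\Lambda$ is symmetric and trace class. Let $(\mu_i,\psi_i)$ be its nonzero eigenvalues with orthonormal eigenvectors. The derivative of $J$ at $X$ in the direction $P-X$ is nonnegative, so

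$$0\ge\mathrm{Tr}[(P-X)\Lambda]=\sum_{\mu_i>0}\mu_i\langle\psi_i,(I-X)\psi_i\rangle+\sum_{\mu_i<0}|\mu_i|\langle\psi_i,X\psi_i\rangle .$$

Every term is nonnegative and must vanish. As $X$ and $I-X$ are positive semi-definite, $X\psi_i=P\psi_i$ for all $i$. Hence $X=P+ZXZ$, with $0\le ZXZ\le Z$.

Choose $t\in[0,1]$ with $\mathrm{Tr}[ZXZB]=t\,\mathrm{Tr}[ZB]$, taking $t=0$ if $\mathrm{Tr}[ZB]=0$. Then $P+tZ$ and $X$ have equal traces against $B$ and against $\Lambda$, and so also against $A$. Thus $(P+\sqrt t\,Z,\lambda)$ is optimal.

Finally suppose $b>c/2$ and $t>0$. Decrease $t$ so that the trace against $B$ falls by a small $r>0$. Since $\mathrm{Tr}[ZA]=\varphi'(b)\mathrm{Tr}[ZB]$, the value of $J$ changes by

$$r\varphi'(b)+\varphi(b-r)-\varphi(b).$$

This is negative, because $\varphi''(x)=c(c-2x)x^{-4}e^{-c/x}<0$ for $x>c/2$. That contradicts optimality, so $t=0$. ∎

PROOF OF PROPOSITION 6.1: Take disks $v\subset w$ and a set $E\subset v$ of relative area $m=1/25$. For signs $\xi,\eta$, let $f_{\xi,\eta}$ equal $\eta$ on $E$ and $\xi$ elsewhere. Put $F_\tau=f_{\xi,\eta_\tau}$, where $\xi$ and the $\eta_\tau$ are independent uniform signs. On both patches, classify images by $\xi$.

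Hypotheses 2.1 and 3.1 are immediate. In Hypothesis 3.2 the left side is twice the right side for every positive lag. Take $\tau_0=1$ and $\tau_1=2$, so that $c=1/4$.

Let $e_1,e_2\in\mathcal H_v$ be the normalized indicators of $v\setminus E$ and $E$. Then

$$\phi_v(f_{\xi,\eta})=\sqrt{1-m}\,\xi e_1+\sqrt m\,\eta e_2 .$$

Thus $U_v=0$, $S_v^2=2m$ and $\epsilon_v=1/2$. This gives $\check{\mathrm{Err}}_v=2m-1/2<0$, which is item 1.

On the span of $e_1,e_2$ we have $A_w=\mathrm{diag}(1-m,m)$ and $B_w=\mathrm{diag}(0,1)$, and both operators vanish on its orthogonal complement. For a given $b=\|\Pi e_2\|^2\in(0,1]$, the least value of $\delta_w$ is therefore

$$h(b)=m(1-b)+e^{-1/(4b)},$$

attained by $\Pi=\mathrm{diag}(1,\sqrt b)$ and $\lambda=1/(8b)$. Pairs with $b=0$ have $\delta_w>m$.

Now $h(0^+)=m$ and $h(b)<m$ for small $b>0$, while $h(b)\ge e^{-2}>m$ for $b\ge1/8$. So $h$ attains its minimum at some $b\in(0,1/8)$. The corresponding pair is optimal, with $\delta_w<m$ and $\varphi'(b)=m$.

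For this pair $U_w^2\ge\mathbb P[F_0=F_0']=1/4$, so the left side of (6) is at least $1/2$. The right side is less than $\sqrt{2m}+\sqrt m=(1+\sqrt2)/5<1/2$. This is item 2.

Finally $\Lambda=\mathrm{diag}(1-m,0)$, so $P$ is the projection onto $e_1$. For every $\lambda>0$, the pair $(P,\lambda)$ has $\delta_w=m+e^{-2\lambda}>m$ and is not optimal. This is item 3. ∎
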